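# QUADRATIC HADAMARD MEMORIES WITH RANDOM STORED VECTORS: THE CRITICAL COUPLING FOR RECALL FROM ALMOST ALL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Selective Reflexive Memory of Loos stores $N$ bipolar vectors of dimension $N$, and uses a quadratic Hadamard memory to find the one nearest to its input. Loos's theorem on perfect recall requires a large gain $g$ and the coupling constant $\mu=1/(4g^2N^2)$. He considered this coupling too small for use, and asked for a theory covering the couplings of order one that worked in his simulations with random stored vectors.

We determine how far the coupling can be raised in that setting, if recall may fail for a vanishing fraction of the inputs. The network is the one in Loos's theorem: continuous unsubtracted dynamics, piecewise linear neurons, external coupling, and reset to zero. The critical coupling is

$$\mu_N=\frac{2\sqrt{2N\ln N}}{\pi^2\ln\ln N}. \tag{1}$$

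Let the stored vectors and the input be independent and uniformly random. Assume $g\ge1$, $\mu\ge N^{-1/2}\ln N$, and $\mu/\mu_N\to\kappa<\infty$. Then, with probability tending to one, the network settles at a Hadamard vector, and we find the settling time asymptotically. For $\kappa<1$, which includes every constant coupling, the memory returns the nearest stored vector. For $\kappa>1$ it returns a wrong one, whose rank by distance is $\exp\big((\ln N)^{1-1/\kappa+o(1)}\big)$.

The sections and theorems are listed below in short form. The assumptions just stated apply to all three theorems.

- INTRODUCTION
- THE MEMORY AND THE RECALL TEST
- SCALED EQUATIONS OF MOTION
- CAPPED DYNAMICS
- THE DISTORTION CAUSED BY CLIPPING
- THE RACE OF THE HADAMARD COMPONENTS
- FINAL PURIFICATION
  - Theorem 1: For almost all inputs the signal settles at a Hadamard vector.
- RECALL BELOW THE CRITICAL COUPLING
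  - Theorem 2: For $\kappa<1$, recall is correct for almost all inputs.
- BREAKDOWN ABOVE THE CRITICAL COUPLING
  - Theorem 3: For $1<\kappa<\infty$, recall is wrong for almost all inputs.
- CONCLUSION

## INTRODUCTION

The associative memory of Loos [1] has two stages. The front stage assigns to each stored vector a Hadamard vector as its label, and adds up the labels, weighted by the overlaps of the stored vectors with the input. The rear stage is the Dominant Label Selector (DLS), a network of graded neurons [2] with quadratic activation. It has to settle at the label of greatest weight.

Theorem 14 of [1] asserts that the DLS does so for $\mu=1/(4g^2N^2)$ and large gain. Such a DLS is very slow. In simulations with $N=8$ and $16$, Loos stored random vectors, ran through the inputs, and found perfect recall at couplings from $0.2$ to $1$. He left open whether couplings of this size work in large dimension, and what the admissible range is.

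We study the same experiment as $N\to\infty$, counting the fraction of inputs that are recalled correctly. This fraction tends to one for all constant couplings, and for much larger ones. At the value (1) its limit drops to zero. Thus (1) also bounds any extension of Loos's theorem: at a fixed multiple $\kappa>1$ of $\mu_N$, no gain $g\ge1$ restores recall.

The constant in (1) arises as follows. The leading Hadamard components grow like a tangent function, and approach their pole at a scaled time $\pi/2$. By then the input has saturated a fraction $(\ln N)^{-1/\kappa+o(1)}$ of the neurons. Clipping these neurons adds to each normalized overlap an error whose variance is about that fraction. The two largest normalized overlaps differ by about $(\ln N)^{-1/2}$, so the errors matter when $\kappa>1$. The difficulty in proving this is that the errors are produced by the motion itself, and are amplified by many unstable components at once.

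We know of no published recall theorem for this network at constant coupling. The dynamics of higher order memories with random patterns has been studied by mean field methods [3]; here the patterns in the DLS are a complete Hadamard set, and only the external force is random. Ben Arous, Gerbelot and Piccolo [4] analyze a race between a fixed number of components in a noisy tensor gradient flow. Dudeja, Lu and Sen [5] find the limiting empirical distribution for a fixed number of nonlinear iterations with matrices of Hadamard type. We need instead the extreme components among $N$, and the exact final state. Three devices used below have older counterparts. Splitting a clipping error into a linear part and a remainder goes back to Bussgang [6], and appears in [5]. Freezing one input component is the cavity idea of spin glass theory. Our treatment of near ties is in the spirit of the isolation lemma [7].

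The conventions are as follows. Greek indices denote labels, and $a$ denotes a neuron. There is no summation convention. Scalar functions act on vectors componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_\alpha$ is a coordinate vector. We write $[w]_L=\max(-L,\min(w,L))$. Limits are taken as $N\to\infty$ through powers of 2, and $N$ is always assumed large. "With high probability" means with probability tending to one. The positive constants $C,c$ do not depend on $N$, and may change from line to line. The standard probability results that we use are stated in Appendix A.

## THE MEMORY AND THE RECALL TEST

The Hadamard vectors of [1] form a group under componentwise multiplication. After relabeling, we may therefore let $\alpha$ and $a$ range over the vector space with $N$ elements over $\mathbb F_2$, and take $h_{\alpha a}=(-1)^{\alpha\cdot a}$. Neuron 1 of [1] becomes neuron 0. The matrix $U=N^{-1/2}(h_{\alpha a})$ is symmetric and orthogonal.

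For stored vectors $q_\alpha$ and an input $x$ in $\{-1,1\}^N$, the front stage produces

$$u=\sum_\alpha c_\alpha h_\alpha,\qquad c_\alpha=x\cdot q_\alpha. \tag{2}$$

The activation $v$ and the signal $y$ of the DLS obey

$$\dot v_a=-v_a+N\sum_\alpha h_{\alpha a}(Uy)_\alpha^2+\mu u_a+\theta(\mathbf 1_0)_a,\qquad y=[gv]_1,\qquad v(0)=0. \tag{3}$$

This is Eq. (306) of [1] when $\theta=\mu N^2$. Some of Loos's simulations use $\theta=0$, or clamp $y_0$ at 1, and our proofs cover these arrangements too. The parameters are nonrandom, may depend on $N$, and satisfy

$$g\ge1,\qquad \theta\ge0,\qquad \mu\ge N^{-1/2}\ln N,\qquad \mu/\mu_N\to\kappa\in[0,\infty). \tag{4}$$

The vectors $x$ and $q_\alpha$ are independent and uniform. The $c_\alpha$ are then independent sums of $N$ random signs. By Markov's inequality, a statement that holds with high probability holds, for all but a vanishing fraction of the stored sets, for all but a vanishing fraction of the $2^N$ inputs.

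The DLS *settles at* $h_\alpha$ if $y=h_\alpha$ from some time on, and the least such time is the *settling time*. The memory then returns $q_\alpha$. Its *rank* is

$$\mathcal R=\#\{\nu:c_\nu\ge c_\alpha\}.$$

Thus $\mathcal R=1$ means that $q_\alpha$ is the unique stored vector nearest to $x$.

## SCALED EQUATIONS OF MOTION

Put $\gamma_\alpha=c_\alpha/\sqrt N$, and

$$\lambda=\sqrt{2\ln N},\qquad L^2=\frac{\lambda\sqrt N}{\mu},\qquad \varepsilon=\frac1{Lg\mu N},\qquad s=\frac t\varepsilon. \tag{5}$$

By (4), $L\to\infty$, $L\le\sqrt N$, and $\varepsilon\le1/N$. Write $Lgv=W+\vartheta(s)\mathbf 1_0$, where $\vartheta(s)=Lg\theta(1-\exp(-\varepsilon s))$, and put $Z=UW$. With a prime for $d/ds$, Eq. (3) becomes

$$Z'=z-\varepsilon Z+m^2/\lambda,\qquad m=LUy=U[W+\vartheta\mathbf 1_0]_L,\qquad Z(0)=0, \tag{6}$$

with $z=\gamma$. Clamping corresponds to $\vartheta=\infty$. We shall consider (6) for arbitrary inputs $z\in\mathbb R^N$. The vector $e=Z-m$ is called the *distortion*.

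One always has $\|m\|\le\|Z\|+L$. For two states $Z,Z^*$ at the same time,

$$e-e^*=UDU(Z-Z^*),\qquad m-m^*=(I-UDU)(Z-Z^*), \tag{7}$$

where $D$ is a diagonal matrix of difference quotients, with entries in $[0,1]$. For $a\ne0$, we have $D_a=0$ if $W_a,W_a^*$ both lie in $[-L,L]$, and $D_a=1$ if both lie beyond the same endpoint.

An invertible affine map of the labels acts on the neurons as a signed permutation that fixes $\mathbf 1_0$. It is therefore a symmetry of (6). These maps take any label to any other, take any neuron $a\ne0$ to any other, and can reverse the sign of any such neuron.

Fix a number $\rho>0$ with $\rho\kappa<1$, and set

$$\sigma=\lambda^{-\rho},\qquad \omega=\lambda^{-\min(\rho,1)/3},\qquad \delta=\lambda^{-3},\qquad \eta=1/50. \tag{8}$$

Since $(\pi^2\ln\lambda)/L^2\to\kappa$, we can fix $S>\pi/2$ so close to $\pi/2$ that

$$S\sqrt{0.99}<\pi/2,\qquad \exp\big(-(L-3)^2/(2S^2)\big)\le\sigma^2. \tag{9}$$

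Let $K=4+\tan(S\sqrt{0.99})$.

Finally, couple $\gamma$ to a standard Gaussian vector $G$ as in (A3), and let $\beta$ be the label with the largest $G_\beta$. Then $\beta$ also maximizes $\gamma$. With high probability,

$$\|\gamma-G\|\le3,\quad \|\gamma-G\|_\infty\le\frac{\lambda^2}{\sqrt N},\quad \|G\|_\infty\le\lambda,\quad\|UG\|_\infty\le\lambda,\quad G_\beta\ge\lambda-\frac{2\ln\lambda}{\lambda}. \tag{10}$$

## CAPPED DYNAMICS

To estimate the distortion we need equations whose dependence on $z$ is controlled for every $z$. We therefore cap the quadratic term:

$$Z'=z-\varepsilon Z+\min(|m|,\lambda E(s))^2/\lambda,\qquad Z(0)=0. \tag{11}$$

A *horizon* is a multiple $T$ of $\delta/2$ in $[0,S-2\delta]$. There are $O(\lambda^3)$ horizons. The *capped solution* with horizon $T$ solves (11) on $[0,T+2\delta]$, with

$$E(s)=K+\frac{1+1/\ln\lambda}{d(s)},\qquad d(s)=\max(T-s,\delta). \tag{12}$$

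Direct integration gives

$$\int_0^sE\le\ln\frac{1}{d(s)}+C,\qquad \int_0^sE^2\le\frac C{d(s)}. \tag{13}$$

The last term of (11) is $2E$-Lipschitz in $m$. By (7) and Gronwall's inequality, the capped $Z,m,e$ are therefore $C\lambda^6$-Lipschitz in $z$, with norms at most $\lambda^C(\|z\|+\sqrt N)$. The symmetries of (6) are retained.

We call the multiples of $N^{-2}$ *grid times*. If $\|z\|\le2\lambda\sqrt N$, then between adjacent grid times the capped $Z$ moves by at most $1/N$. Each $m_\alpha$ moves by at most 3, since neuron 0 contributes at most $L/\sqrt N\le1$ to its magnitude.

Let $\phi(w)=w-[w]_L$. If the input acted alone, the distortion would be

$$f(s)=U\phi(sUz). \tag{14}$$

For two inputs, $f-f^*=sUD^1U(z-z^*)$, where $D^1$ is a matrix of difference quotients as in (7).

The following lemma says that few Hadamard components are large, and that the saturated neurons are few and evenly spread. It is proved in Appendix B.

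**Lemma 1:** There are a set $\Omega\subset\mathbb R^N$, containing $G$ with high probability, and a nonrandom step function $p(s)\in[0,C\sigma^2]$, with the following properties. Call $z,z^*$ *neighbors* if both lie within $N^\eta$ of the same point of $\Omega$. For neighbors, the capped solutions satisfy, for every horizon and at every time:

(i) $\|Z\|\le C\sqrt N$. At most $N^{3\eta}$ components of $m$ exceed $(K+1)\lambda$ in magnitude, and at most $CN\exp(-c\lambda)$ exceed $2\sqrt\lambda$.

(ii) All entries of $UDU-pI$ have magnitude at most $N^{-5\eta}$.

(iii) There is a diagonal matrix $D^0$, with entries in $[0,1]$ and trace at most $C\sigma^2N$, such that the off-diagonal entries of $UD^0U$ have magnitude at most $\lambda^2/\sqrt N$, and

$$\operatorname{tr}(D-D^0)^2+\operatorname{tr}(D^1-D^0)^2\le C\sigma^2\lambda^{-1/2}N.$$

## THE DISTORTION CAUSED BY CLIPPING

The part $pZ$ of the distortion acts alike on all labels. We remove it, and put

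$$\tilde e=e-pZ.$$

A change of input can be amplified in $Z$ by a factor of order $d^{-2}$. Very little of this amplification reaches $\tilde e$.

**Lemma 2:** For neighbors $z,z^*$, every horizon and every label $\alpha$,

$$|\tilde e_\alpha-\tilde e^*_\alpha|\le C(\sigma+\sigma^2/d)\,\|z-z^*\|, \tag{15}$$

$$|(\tilde e-f)_\alpha-(\tilde e^*-f^*)_\alpha|\le C(\sigma\lambda^{-1/4}+\sigma^2/d)\,\|z-z^*\|. \tag{16}$$

*Proof:* Divide all differences by $\|z-z^*\|$. Let $k$ and $\Delta$ be the resulting differences of $z$ and $Z$, and put $A=UDU$. Then

$$\Delta'=k-\varepsilon\Delta+\Psi(I-A)\Delta,$$

where $\Psi$ is diagonal and $|\Psi_\nu|\le\min\big(2E,(|m_\nu|+|m^*_\nu|)/\lambda\big)$. Let $P(s)$ project on the labels with $|\Psi_\nu|>2K+2$. By Lemma 1(i), its rank is at most $2N^{3\eta}$.

We have $\Delta=X+B$, where $X(0)=B(0)=0$ and

$$X'=(\Psi-\varepsilon)X+P\Psi V,\qquad B'=k-\varepsilon B+(I-P)\Psi V,\qquad V=(I-A)B-AX. \tag{17}$$

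Gronwall's inequality and (13) give $\|X\|+\|B\|\le\lambda^C$. Since $P\Psi V$ has at most $2N^{3\eta}$ nonzero components, the same inequality in the $\ell_1$ norm gives $\|X\|_1\le N^{2\eta}$. From Lemma 1(ii) and $0\le A\le I$ we obtain

$$\|(A-p)X\|_\infty\le N^{-3\eta},\qquad \|AX\|^2\le X\cdot AX\le p\|X\|^2+N^{-\eta}. \tag{18}$$

Hence $\|V\|\le\|B\|+C\sigma(1+\|X\|)$.

It follows that $1+\|X\|+\|B\|$ has logarithmic derivative at most $2E(1+C\sigma)+C$. By (13), and since $\sigma\ln\lambda\to0$, it is at most $Cd^{-2}$. The equation for $B$ now gives $\|B\|'\le1+C\|B\|+C\sigma d^{-2}$, so that

$$\|B(s)\|+\int_0^s\|V\|\le C(1+\sigma/d(s)). \tag{19}$$

Fix $s$. The difference in (15) is $w\cdot(X+B)$, where $w=(A-p)\mathbf 1_\alpha$. We have $\|w\|\le C\sigma$, because $\|A\mathbf 1_\alpha\|^2\le A_{\alpha\alpha}$. Thus (18) and (19) prove (15).

For (16), let $w^0$ be $UD^0(s)U\mathbf 1_\alpha$ with its component $\alpha$ set to zero. By Lemma 1(iii), both $w$ and $UD^1U\mathbf 1_\alpha$ lie within $C(\sigma\lambda^{-1/4}+\sigma^2)$ of $w^0$. In view of (18) and (19), it remains only to bound

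$$w^0\cdot(B(s)-sk)=\int_0^s w^0\cdot\big((I-P)\Psi V-\varepsilon B\big)\,dr.$$

At each time $r$, all but $CN\exp(-c\lambda)$ entries of $\Psi$ have magnitude at most $4/\sqrt\lambda$, and all entries of $(I-P)\Psi$ are bounded. Also $\|w^0\|\le C\sigma$ and $\|w^0\|_\infty\le\lambda^2/\sqrt N$. Therefore

$$\|(I-P)\Psi w^0\|^2\le C\sigma^2/\lambda+C\lambda^4\exp(-c\lambda)\le C\sigma^2/\lambda.$$

With (19) this proves (16). ∎

We now turn sensitivity into size. The bounds must be sharpest for the labels with the largest overlaps, so we put

$$j_\alpha=\lambda|\lambda-G_\alpha|+4\ln\lambda,\qquad \sigma_1=\sigma(\lambda^{-1/4}+\sigma\ln\lambda).$$

**Lemma 3:** With high probability the following hold for every horizon. For every $z$ with $\|z-\gamma\|\le1$, and at all times,

$$\|e\|_\infty\le C\omega^3\lambda/d. \tag{20}$$

For $z=\gamma$ and all labels $\alpha,\nu$, with integrals over $[0,T+2\delta]$,

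$$\int|\tilde e_\alpha-\tilde e_\nu|\le C\sigma\sqrt{j_\alpha+j_\nu},\qquad \int|(\tilde e-f)_\alpha-(\tilde e-f)_\nu|\le C\sigma_1\sqrt{j_\alpha+j_\nu}. \tag{21}$$

*Proof:* Let $G^\alpha$ be $G$ with component $\alpha$ replaced by $\lambda$. By (A2), both vectors lie within $N^\eta/2$ of $\Omega$, except with probability $C\exp(-cN^{2\eta})$. There Lemma 2 bounds the gradient of $\tilde e_\alpha(s)$, and elsewhere the gradient is at most $C\lambda^6$. Hence, for either random input and $2\le\ell\le\lambda^3$, (A1) gives

$$\|\tilde e_\alpha(s)-\mathbb E\tilde e_\alpha(s)\|_{L^\ell}\le C\sqrt\ell\,(\sigma+\sigma^2/d). \tag{22}$$

First take the input $G$. Symmetry and Lemma 1(i) give $\mathbb E\tilde e_\alpha^2=\mathbb E\|\tilde e\|^2/N\le C$. Use (22) with $\ell=2\lambda^2$, and take a union bound over labels, horizons and grid times. With high probability, $|\tilde e_\alpha|\le C(1+\sigma\lambda)/d$ for all of these. By (10) and (15) this extends to all the stated $z$. Also $|Z_\alpha|\le C\lambda/d$ by (13). This proves (20) at grid times, and hence at all times.

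Next take the input $G^\alpha$. By symmetry, the mean $e^\circ(s)$ of $\tilde e_\alpha(s)$ does not depend on $\alpha$. The variable $J_\alpha=\int|\tilde e_\alpha-e^\circ|$ is independent of $G_\alpha$, and $\|J_\alpha\|_{L^\ell}\le C\sigma\sqrt\ell$ by (22). Condition on $G_\alpha$ and choose $\ell=j_\alpha$. This gives

$$\Pr\big(J_\alpha>C\sigma\sqrt{j_\alpha},\ |G_\alpha|\le\lambda\big)\le\mathbb E\exp(-j_\alpha)\le\lambda^{-4}\,\mathbb E\exp(\lambda G_\alpha-\lambda^2)=\frac{\lambda^{-4}}N.$$

The sum over labels and horizons tends to zero. By (15), changing the input from $G^\alpha$ to $\gamma$ changes $J_\alpha$ by at most $C\sigma(|\lambda-G_\alpha|+3)\le C\sigma\sqrt{j_\alpha}$. The triangle inequality gives the first part of (21). The second part follows in the same way from (16). ∎

The *good event* is the event that $G\in\Omega$ and that (10), (20) and (21) hold. We call $z$ *admissible* if $\|z-\gamma\|\le1$ for some outcome in the good event.

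## THE RACE OF THE HADAMARD COMPONENTS

We return to the true equations (6), with an admissible input. Define

$$\tau_\alpha=\operatorname{arccot}(Z_\alpha/\lambda)\in(0,\pi),\qquad \tau=\min_\alpha\tau_\alpha.$$

For a leading component, $\tau_\alpha$ is roughly the time left before its pole. Eq. (6) gives

$$\tau_\alpha'=-1+\Big(1-\frac{z_\alpha}\lambda\Big)\sin^2\tau_\alpha+\Big(\frac{e_\alpha}\lambda+\frac\varepsilon2\Big)\sin2\tau_\alpha-\frac{e_\alpha^2}{\lambda^2}\sin^2\tau_\alpha. \tag{23}$$

The *race* lasts from $s=0$ until $\tau$ first equals $\delta$. A label is a *leader* when $\tau_\alpha=\tau$, and a *contender* when $\tau_\alpha\le10\tau$.

**Lemma 4:** At every time $s$ of the race:

(i) $\|e\|_\infty\le\omega^2\lambda/\tau$, $\ \tau=\pi/2-s+O(\omega)$, and $\int_0^s dr/\tau\le C\ln\lambda$.

(ii) A contender at time $s$ was a contender at all earlier times.

(iii) For every horizon $T\in[s,s+\tau(s)]$, the true and capped solutions agree on $[0,s]$.

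*Proof:* The bound on $e$ holds strictly at time 0. Suppose it holds on $[0,s]$. We derive the other assertions, and then improve the bound at $s$. The lemma follows by continuity.

Whenever $\tau_\alpha=O(\tau)$, Eq. (23) reads

$$\tau_\alpha'=-1+(1-z_\alpha/\lambda)\sin^2\tau_\alpha+O(\omega^2). \tag{24}$$

Here $-4/\lambda\le1-z_\alpha/\lambda\le3$. In particular, almost everywhere,

$$\tau'\le-1+3\tau^2+C\omega^2, \tag{25}$$

so $\tau'\le-1/2$ once $\tau\le1/3$.

While $\tau\ge\omega$, Eq. (23) gives $\tau_\alpha'\ge-1-C\omega$ for all labels, and $\tau_\beta'\le-1+C\omega$. After $\tau$ reaches $\omega$, the race lasts at most $2\omega$ longer. These facts give the last two assertions of (i).

If $10\tau\le\tau_\alpha\le11\tau$, then $\tau<\pi/10$, and (24) and (25) show that $\tau_\alpha-10\tau$ is increasing. This proves (ii).

For (iii), let $r\le s$. The quadratic term in (6) is nonnegative, so $Z_\alpha\ge-3\lambda$. Thus

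$$\|m(r)\|_\infty/\lambda\le\max(3,1/\tau(r))+\omega^2/\tau(r).$$

If $\tau(r)\ge1/3$, this is below $K$. Otherwise, integrating (25) over $[r,s]$ and using $T\le s+\tau(s)$ gives

$$d(r)\le\frac{\tau(r)}{1-3\tau(r)^2-C\omega^2},\qquad\text{so that}\qquad \frac1{d(r)}\ge\frac{1-C\omega^2}{\tau(r)}-1.$$

Since $\omega^2\ln\lambda\to0$, the cap (12) is not reached. This proves (iii).

Finally choose a horizon in $[s+\tau(s)/2,s+\tau(s)]$. Then (20) gives $\|e(s)\|_\infty\le C\omega^3\lambda/\tau(s)$, which is the required improvement. ∎

The next lemma compares two components, in the same solution or in different ones.

**Lemma 5:** Let $z,z^*$ be admissible. Suppose that $[0,s]$ lies in both races, and that on this interval $\tau_\alpha$, $\tau^*_\nu$ and $\tau^*$ are within a constant factor of $\tau$. Then

$$\lambda\big(\tau_\alpha(s)-\tau_\nu^*(s)\big)=w_0\,(z_\nu^*-z_\alpha)+\int_0^sw(r)\,(\tilde e_\alpha-\tilde e_\nu^*)\,dr, \tag{26}$$

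where $|w|\le C$ and $0\le w_0\le C$, and $w_0\ge c$ if $s\ge1$. If in addition $z_\alpha$ and $z_\nu^*$ are both $\lambda(1+O(\omega))$, then

$$w(r)=\sin2r+O(\omega),\qquad w_0=\int_0^s\cos^2r\,dr+O(\omega). \tag{27}$$

*Proof:* In terms of $\tilde e$, the right side of (23) is

$$-\frac{z_\alpha}\lambda\sin^2\tau_\alpha-\Big((1-p)\cos\tau_\alpha-\frac{\tilde e_\alpha}\lambda\sin\tau_\alpha\Big)^2+\frac\varepsilon2\sin2\tau_\alpha.$$

Both values of $\tilde e$ are $O(\omega^2\lambda/\tau)$. On the segment joining the two sets of arguments, the partial derivatives with respect to $\tau_\alpha$, $z_\alpha$ and $\tilde e_\alpha$ are therefore

$$\Big(1-\frac{z_\alpha}\lambda\Big)\sin2\tau_\alpha+O\Big(\frac{\omega^2}\tau\Big),\qquad -\frac{\sin^2\tau_\alpha}\lambda,\qquad \frac{\sin2\tau_\alpha+O(\omega^2)}\lambda.$$

Averaging over the segment gives a linear equation for the difference, with solution (26). By Lemma 4(i) its integrating factor lies between $c$ and $C$. Both angles start at $\pi/2$ and move at bounded speed, which gives the lower bound on $w_0$.

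Under the additional hypothesis the integrating factor is $1+O(\omega)$. Both angles equal $\pi/2-r+O(\omega)$ by (24), and (27) follows. ∎

## FINAL PURIFICATION

At the end of the race the leading component is only about $\lambda^4$, whereas a Hadamard signal has $m_\alpha=L\sqrt N$. We show that a clear lead at this stage is nevertheless decisive.

**Lemma 6:** Let $z$ be admissible, and let $\alpha$ be the only contender at the end of the race. Then the DLS settles at $h_\alpha$, at scaled time $\pi/2+o(1)$.

*Proof:* Let $s_e$ be the end of the race, and put $M=\lambda/\delta$. A star will denote the capped solution with a horizon in $[s_e,s_e+\delta]$. It agrees with the true solution at $s_e$, where $Z_\alpha=(1+o(1))M$ and $|Z_\nu|\le M/10$ for $\nu\ne\alpha$.

On $[s_e,s_e+2\delta]$ we have $\|e^*\|_\infty=o(M)$, $|Z_\alpha^*|\le CM$ and $\|Z^*\|\le C\sqrt N$. While $|Z^*_\nu|\le M/5$, its speed is at most $(1+o(1))M/(25\delta)$. Hence $|Z_\nu^*|\le M/5$ and $|m^*_\nu|\le M/4$ throughout this interval, for $\nu\ne\alpha$. These components do not reach the cap.

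Write $\zeta=Z_\alpha$. Let $\perp$ denote deletion of component $\alpha$, and put $R=\|(Z-Z^*)^\perp\|$. As long as $s\le s_e+2\delta$, $M/2\le\zeta\le L\sqrt N$ and $R\le\zeta/20$, we claim that

$$|m_\alpha-\zeta|\le R+o(\zeta),\qquad \|(m-m^*)^\perp\|\le R+o(\zeta). \tag{28}$$

There are two cases. If $\zeta\le\sqrt{LN}$, both states have norm $O(\sqrt{LN})$, so a fraction $O(1/L)$ of the neurons is saturated. Then $\|UDU\mathbf 1_\alpha\|=o(1)$, and (7) gives (28). If $\zeta>\sqrt{LN}$, then $\|Z^*\|+\|m^*\|+L=o(\zeta)$. The state $\zeta\mathbf 1_\alpha$ is not clipped, except possibly at neuron 0. Comparing with it gives $\|m-\zeta\mathbf 1_\alpha\|\le R+o(\zeta)$, and again (28) holds.

From (28),

$$\zeta'\ge0.9\,\zeta^2/\lambda,\qquad R'\le(R+o(\zeta))\,(R+o(\zeta)+M/2)/\lambda. \tag{29}$$

Thus $\zeta$ increases, and $dR/d\zeta\le2R/(3\zeta)+o(1)$. Since $R$ starts at zero, it remains $o(\zeta)$. By (29), $\zeta$ reaches $L\sqrt N$ before time $s_e+2\delta$. At that moment $\|y-h_\alpha\|=o(\sqrt N)$.

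We finish in the neuron frame, where (6) reads

$$W_a'=(Uz)_a-\varepsilon W_a+\frac{L^2}{\lambda\sqrt N}\sum_{a'}y_{a'}y_{a+a'}. \tag{30}$$

Here $|(Uz)_a|\le2\lambda$. So far, the last term has had magnitude at most $\|m\|^2/(\lambda\sqrt N)\le C(N+\zeta^2)/(\lambda\sqrt N)$. By (29) we therefore have $|W_a|\le C(\sqrt N/\lambda+L)$ at the present moment.

While $\|y-h_\alpha\|\le\sqrt N/10$, the Cauchy–Schwarz inequality gives $h_{\alpha a}\sum_{a'}y_{a'}y_{a+a'}\ge0.8N$. So $h_{\alpha a}W_a$ increases at rate at least $L^2\sqrt N/(2\lambda)$ whenever it is at most $2L$. Every $h_{\alpha a}y_a$ is then nondecreasing; for $a=0$ we use that $\vartheta$ is nonnegative and nondecreasing. The condition on $\|y-h_\alpha\|$ therefore persists. After a further time $o(1)$, all $h_{\alpha a}y_a$ equal 1, and they stay there.

The signal cannot be bipolar during the race, since there $\|m\|\le C\sqrt N$. As $s_e=\pi/2+O(\omega)$, the settling time is as stated. ∎

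It remains to deal with near ties. We shall raise the overlap of a leader slightly. The change is large enough to give it a clear lead, but too small to affect probabilities.

Take an outcome in the good event. Let $s_1$ be the time at which $\tau=40\delta$ for the input $\gamma$, and let $\alpha$ be a leader at $s_1$, with ties broken by a fixed rule. Integrating (24) and comparing with Lemma 4(i) shows that $\gamma_\alpha=\lambda(1+O(\omega))$. Put

$$z^*=\gamma+k\mathbf 1_\alpha,$$

where $k$ is the multiple of $2/\sqrt N$ nearest to $38\lambda\delta\cdot4/\pi$. Then $k=O(\lambda^{-2})$, so $z^*$ is admissible and is a neighbor of $\gamma$.

Suppose that $s\le s_1$ and $\tau/40<\tau^*<2\tau$ on $[0,s]$. By Lemma 4(iii), both solutions are capped solutions with a common horizon in $[s,s+\delta]$. Thus (15) gives $\int_0^s|\tilde e_\nu-\tilde e^*_\nu|=o(k)$ for every $\nu$.

Let $\nu$ be a contender at time $s$ in either solution. As long as $|\tau_\nu-\tau_\nu^*|\le40\delta$, Lemma 5 applies to $\tau_\nu$ and $\tau_\nu^*$. At such a time $r$ it gives

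$$\tau_\nu-\tau_\nu^*=o(\delta)\quad\text{if }\nu\ne\alpha,\qquad \tau_\nu-\tau_\nu^*=\frac k\lambda\int_0^r\cos^2r'\,dr'+o(\delta)\quad\text{if }\nu=\alpha. \tag{31}$$

These differences have magnitude at most $(38+o(1))\delta$, so by continuity (31) holds on all of $[0,s]$. Applying it to the leaders of the two solutions gives $|\tau-\tau^*|\le(38+o(1))\delta$. Since $\tau\ge40\delta$, the assumed inequalities $\tau/40<\tau^*<2\tau$ persist up to $s_1$.

At $s_1$ we have $\tau^*_\alpha=(2+o(1))\delta$. Any other contender of the starred solution would have $\tau_\nu^*\ge(40-o(1))\delta$, which is impossible. So $\alpha$ is its only contender, and remains so until the race ends. Lemma 6 applies to $z^*$.

Let $\mathcal F_\alpha$ be the set of inputs for which $\alpha$ leads at the end of the race and the conclusion of Lemma 6 holds. These sets are disjoint. Let $\Gamma_\alpha$ be the set of values of $\gamma$ that occur on the good event and have $\alpha$ as chosen leader at $s_1$. We have shown that $\Gamma_\alpha+k\mathbf 1_\alpha\subset\mathcal F_\alpha$.

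Raising $c_\alpha$ by 2 multiplies its probability by $(N-c_\alpha)/(N+c_\alpha+2)=1-O(\lambda/\sqrt N)$. The shift by $k$ consists of $k\sqrt N/2$ such steps. Therefore

$$\sum_\alpha\Pr(\gamma\in\mathcal F_\alpha)\ge(1-O(k\lambda))\sum_\alpha\Pr(\gamma\in\Gamma_\alpha)\longrightarrow1.$$

Returning to the time $t=\varepsilon s$, we have proved

**Theorem 1:** Let the stored vectors and the input be independent and uniform, and assume (4). With high probability the DLS (3) settles at the Hadamard vector whose label leads at the end of the race. The settling time is

$$\frac{\pi/2+o(1)}{g\,\mu^{1/2}N^{5/4}(2\ln N)^{1/4}}.$$

## RECALL BELOW THE CRITICAL COUPLING

From now on the input is $\gamma$, and $\alpha$ is the label at which the DLS settles. We work on the good event and the event of Theorem 1. By Lemma 4(iii) a single horizon serves for the whole race, so (21) applies to the true solution.

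For any label $\nu$, let $s(\nu)$ be the last time of the race at which $\nu$ is a contender. All labels are contenders while $\tau\ge\pi/10$, so $s(\nu)\ge1$. Moreover,

$$\tau_\alpha\le\tau_\nu\quad\text{at time }s(\nu). \tag{32}$$

Indeed, either this time is the end of the race, or $\tau_\nu=10\tau$ at this time; and $\alpha$ is a contender throughout.

Take $\nu=\beta$. Then (26), (21) and (32) give

$$\gamma_\beta-\gamma_\alpha\le C\sigma\sqrt{j_\alpha+j_\beta}.$$

By (10), $j_\beta\le6\ln\lambda$ and $j_\alpha\le\lambda(\gamma_\beta-\gamma_\alpha)+C\ln\lambda$. Solving the resulting quadratic inequality yields

$$\lambda(\gamma_\beta-\gamma_\alpha)\le C\big(\sigma^2\lambda^2+\sigma\lambda\sqrt{\ln\lambda}\big). \tag{33}$$

If $\kappa<1$, we may choose $\rho>1$ in (8), and the right side tends to zero. On the other hand, by (A5) and (10), $\lambda$ times the gap between the two largest components of $\gamma$ has a limiting exponential distribution. So $\alpha=\beta$ with high probability, and the maximum is unique. This gives

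**Theorem 2:** Under the assumptions of Theorem 1, let $\kappa<1$. With high probability the input has a unique nearest stored vector, and the memory returns it. In particular, this holds for every constant $\mu>0$ and every gain $g\ge1$.

## BREAKDOWN ABOVE THE CRITICAL COUPLING

Now let $\kappa>1$. For every $\rho<1/\kappa$, (33) and (A5) show that, with high probability,

$$\ln\mathcal R\le C\lambda^{2-2\rho}. \tag{34}$$

For the matching lower bound, we find a label that is helped so much by clipping that none of the best labels can stay ahead of it.

Put $s_0=\pi/2-\sqrt\omega$, and define

$$F(\xi)=\int_0^{s_0}\sin(2r)\,\phi(r\xi)\,dr,\qquad n(z)=UF(Uz)=\int_0^{s_0}\sin(2r)f(r)\,dr. \tag{35}$$

In view of (26) and (27), $n_\nu/\lambda$ is approximately the delay that clipping imposes on label $\nu$, apart from a delay common to the leading labels.

Let $\sigma_*^2=\mathbb EF(\xi)^2$ for a standard normal $\xi$. For any fixed $A>1$ and large $N$, we have $|F(\xi)|\ge1$ whenever $|\xi|\ge2AL/\pi$. This event has probability $\lambda^{-2A^2/\kappa+o(1)}$. Hence $\sigma_*\ge\lambda^{-1/\kappa-o(1)}$.

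Fix $0<b'<b<2-2/\kappa$, and put $H=\lambda^b$. We can choose $\rho<1/\kappa$ so close to $1/\kappa$ that

$$\sqrt H/\lambda+\sigma^2+\sigma_1+\sigma\sqrt\omega+\sigma\lambda^{(b'-b)/2}=o(\sigma_*). \tag{36}$$

The following lemma involves no dynamics, and is proved in Appendix C.

**Lemma 7:** With high probability there is a label $\nu$ such that

$$G_\nu>\lambda-H/\lambda,\qquad n_\nu(\gamma)-n_\beta(\gamma)\le-\tfrac12\sigma_*\sqrt H.$$

Take this $\nu$, and suppose that the selected label $\alpha$ has $j_\alpha\le\lambda^{b'}$. Then $j_\alpha+j_\nu\le CH$. Since $H/\lambda^2\le\omega$, both $\gamma_\alpha$ and $\gamma_\nu$ are $\lambda(1+O(\omega))$.

Up to time $s(\nu)$, both $\tau_\nu$ and $\tau$ equal $\pi/2-s+O(\omega)$. Whether $\nu$ leaves the contenders or the race ends, it follows that $s(\nu)=\pi/2+O(\omega)$. In particular $s(\nu)>s_0$. On $[0,s(\nu)]$ the weight in (27) is thus, up to $O(\sqrt\omega)$, equal to $\sin2r$ for $r\le s_0$ and to zero for $r>s_0$.

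Now (26) and both parts of (21) give, at time $s(\nu)$,

$$\lambda(\tau_\nu-\tau_\alpha)\le CH/\lambda+n_\nu-n_\alpha+C(\sigma\sqrt\omega+\sigma_1)\sqrt H. \tag{37}$$

Also, by (21),

$$|n_\alpha-n_\beta|\le\int_0^{s_0}|f_\alpha-f_\beta|\le C\sigma\lambda^{b'/2}.$$

By Lemma 7 and (36), the right side of (37) is negative. This contradicts (32).

Consequently $j_\alpha>\lambda^{b'}$ with high probability. By (10), every label with $G$-value above $\lambda-\lambda^{b'-1}/2$ then has a strictly larger overlap than $\alpha$. According to (A5), there are $\exp((1/2+o(1))\lambda^{b'})$ such labels.

Both $b'$ and the exponent in (34) can be taken arbitrarily close to $2-2/\kappa$. Since $\lambda^2=2\ln N$, we obtain

**Theorem 3:** Under the assumptions of Theorem 1, let $1<\kappa<\infty$. With high probability the memory returns a stored vector that is not nearest to the input. Its rank satisfies

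$$\frac{\ln\ln\mathcal R}{\ln\ln N}\longrightarrow1-\frac1\kappa\qquad\text{in probability}.$$

## CONCLUSION

Theorem 2 supplies a recall guarantee at the practical couplings for which Loos asked, and Theorem 3 shows that its range cannot be enlarged by any constant factor. The critical coupling does not depend on the gain, or on the treatment of neuron 0. A larger gain shortens the settling time of Theorem 1, but does not postpone the breakdown.

Loos expected very strong external coupling to destabilize the Hadamard points. The breakdown at $\mu_N$ has a different cause. Just above $\mu_N$ the DLS still avoids the spurious states and settles exactly at a Hadamard vector. That vector is the wrong one, because the early saturation of a vanishing fraction of the neurons has reordered the leading components.

The theorems have several limits. They concern random stored vectors and almost all inputs, and say nothing about the exceptional inputs. They do not decide whether recall is correct at $\kappa=1$. They do not cover $\mu/\mu_N\to\infty$, subtracted dynamics, or the hyperbolic tangent output function. They are also asymptotic, with slowly decreasing errors. Formula (1) gives about $1.6$ for $N=8$ and $1.9$ for $N=16$, above the couplings in Loos's runs, but we make no claim for such small dimensions.

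## APPENDIX A

We use the following standard results. Here $G$ is a standard Gaussian vector, and $\|X\|_{L^\ell}=(\mathbb E|X|^\ell)^{1/\ell}$.

**(A1)** (Maurey and Pisier [8].) For a locally Lipschitz $\Phi$ of polynomial growth and $\ell\ge2$,

$$\|\Phi(G)-\mathbb E\Phi(G)\|_{L^\ell}\le C\sqrt\ell\,\big\|\,\|\nabla\Phi(G)\|\,\big\|_{L^\ell},$$

with an absolute constant $C$. We combine this with Markov's inequality $\Pr(|X|>3\|X\|_{L^\ell})\le\exp(-\ell)$.

**(A2)** (Gaussian isoperimetry [9].) If $\Pr(G\in\Omega)\ge1/2$, then $\Pr(\operatorname{dist}(G,\Omega)>r)\le\exp(-r^2/2)$.

**(A3)** (Tusnády; see [10].) There is a nondecreasing function $Q$ such that $Q(G_\alpha)$ has the law of $\gamma_\alpha$, and $|Q(w)-w|\le(2+w^2/4)/\sqrt N$. We take $\gamma=Q(G)$.

**(A4)** (Berry–Esseen; see [11].) Let $X_a$ be independent centered vectors in $\mathbb R^2$ whose sum has identity covariance. The probability that the sum lies in a convex set differs from the Gaussian value by at most $C\sum_a\mathbb E\|X_a\|^3$.

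**(A5)** (Gaussian extremes [12].) The variables $\lambda(\lambda-\max_\nu G_\nu)-\ln\lambda$ are bounded in probability. The gap between the two largest components, multiplied by $\lambda$, converges in law to a standard exponential variable. If $\ln\lambda=o(H)$ and $H=o(\lambda^2)$, the number of components above $\lambda-H/\lambda$ is $\exp((1+o(1))H)$, both in the mean and with high probability. This last fact follows from the normal tail estimate and Chebyshev's inequality.

## APPENDIX B

Here we prove Lemma 1. A bar denotes the solution of (11) on $[0,S]$ with the constant cap $E=K$. The vectors $\bar Z,\bar m,\bar e$ are $C$-Lipschitz in $z$, with norms at most $C(\|z\|+\sqrt N)$. Take $z=G$, and put $\xi=UG$, which is again standard Gaussian. By symmetry, $\mathbb E\bar m_\alpha^2+\mathbb E\bar e_\alpha^2\le C$.

*Single neurons.* In the neuron frame, a component of the capped quadratic term changes by at most

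$$\frac{(\|m\|+\|m^*\|)\,\|m-m^*\|}{\lambda\sqrt N}$$

when $m$ is replaced by $m^*$. Integration gives

$$\|\nabla(\bar W_a-s\xi_a)\|\le\frac{Cs}\lambda\Big(1+\frac{\|G\|}{\sqrt N}\Big). \tag{B1}$$

For $a\ne0$, the variable $\bar W_a-s\xi_a$ has mean zero by symmetry. Applying (A1) with $\ell=c\lambda$ to it, and to $\bar m_\alpha$, we find

$$\Pr(|\bar W_a-s\xi_a|>\lambda^{-1/2})+\Pr(|\bar m_\alpha|>\sqrt\lambda)\le C\exp(-c\lambda). \tag{B2}$$

With (9), this gives $\Pr(|\bar W_a|>L-1)\le C\sigma^2$.

On the ball $\|G\|\le2\sqrt N$, (B1) shows that $\bar W_a$ increases with $\xi_a$ at rate at least $s/2$. For $1/N\le b\le1$, the probability that $|\bar W_a|$ lies within $b$ of $L$ is therefore at most $Cb/s$. It is also at most $Cs$, because $\mathbb E\bar W_a^2\le Cs^2$. Hence

$$\Pr\big(\big||\bar W_a|-L\big|\le b\big)\le C\sqrt b. \tag{B3}$$

*Large components.* By (7), $\|\nabla\bar e_\alpha\|\le C\Phi$, where

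$$\Phi^2=\frac1N\Big(1+\sum_{a\ne0}\min\big(1,(|\bar W_a|-L+1)_+\big)^2\Big).$$

The function $\Phi$ is $C/\sqrt N$-Lipschitz, and $\mathbb E\Phi^2\le C\sigma^2$. Apply (A1) with $\ell=2\lambda^2$, first to $\Phi$ and then to $\bar e_\alpha$. A union bound over labels and grid times shows that, with high probability,

$$\sup_{s\le S}\|\bar e\|_\infty\le C(1+\sigma\lambda)=o(\lambda).$$

If $-\lambda\le G_\alpha\le0.99\lambda$, comparison with the equation $\zeta'=0.99+\zeta^2$ now gives

$$-S\le\bar Z_\alpha/\lambda\le\tan(S\sqrt{0.99})+o(1).$$

For these labels $|\bar m_\alpha|\le K\lambda$ throughout. With high probability there are at most $N^\eta$ other labels, since $1-0.99^2<\eta$.

*Averages.* Let $\chi$ be a $1/b$-Lipschitz function, and let $V$ be one of $\bar W$, $\bar m$, $s\xi$, $\bar W-s\xi$. Any average $N^{-1}\sum_i\pm\chi(V_i)$ with fixed signs is $C/(b\sqrt N)$-Lipschitz in $G$. By (A1), polynomially many such averages are, with high probability, all within $C\lambda/(b\sqrt N)$ of their means.

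Put $\chi_b(w)=\min(1,(|w|-L)_+/b)$, $b_1=N^{-1/4}$ and $b_2=\lambda^{-1/2}$. At grid times define

$$p=\mathbb E\chi_{b_1}(\bar W_a)\quad(a\ne0),\qquad \bar D=\operatorname{diag}\chi_{b_1}(\bar W),\qquad D^0=\operatorname{diag}\chi_{b_2}(s\xi).$$

At other times use the nearest grid time in $[0,S]$. By symmetry $p$ does not depend on $a$, and $p\le C\sigma^2$.

We apply the concentration bound to these functions and to Lipschitz majorants of indicator functions. The means are bounded by (9), (B2) and (B3). With high probability, at all grid times:

1. The entries of $U\bar DU-pI$ are $O(\lambda N^{-1/4})$.
2. The fraction of neurons with $||\bar W_a|-L|\le2b_1$ is $O(N^{-1/8})$.
3. $D^0$ has the trace bound and the off-diagonal bound stated in Lemma 1(iii).
4. The fraction of neurons with $||s\xi_a|-L|\le4b_2$ or $|\bar W_a-s\xi_a|>2b_2$ is $O(\sigma^2b_2)$.
5. The fraction of labels with $|\bar m_\alpha|>\sqrt\lambda+1$ is $O(\exp(-c\lambda))$.

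Let $\Omega$ be the set of values of $G$ with $\|G\|\le2\sqrt N$ for which these five statements hold, and for which at most $N^\eta$ labels ever have $|\bar m_\alpha|>K\lambda$.

*Neighbors.* Let $z,z^*$ lie within $N^\eta$ of a point $G\in\Omega$, and fix a horizon. The cap (12) is at least $K$, so the barred solution satisfies the capped equation for $z$ up to a defect of norm at most $N^\eta+N^{\eta/2}\lambda E^2$. Gronwall's inequality gives

$$\|m-\bar m\|\le\|Z-\bar Z\|\le N^\eta\lambda^C,$$

and likewise for $z^*$. With statement 5, this proves (i).

Compare $W,W^*$ with $\bar W$, and $sUz,sUz^*$ with $s\xi$, taking the latter vectors at the nearest grid time. Outside a fraction $N^{3\eta-1/2}$ of the neurons, all four differences have magnitude at most $b_1$. For the remaining $a\ne0$, we have $D_a=\bar D_a$ unless $a$ is counted in statement 2, and $D_a=D^1_a=D_a^0$ unless it is counted in statement 4.

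Changing one diagonal entry of $D$ changes each entry of $UDU$ by at most $1/N$. Since $5\eta<1/8$, statements 1 and 2 prove (ii). Statements 3 and 4 prove (iii). ∎

## APPENDIX C

Here we prove Lemma 7. The function $F$ of (35) is odd, satisfies $0\le F'\le1$, and has a $C$-Lipschitz derivative. Also $F'(\xi)=0$ for $S|\xi|\le L$.

We realize $G$ so that its large components are placed independently of the rest. Let $G',G''$ be independent standard Gaussian vectors, and put

$$\mathcal A=\{\nu:G''_\nu>\lambda-H/\lambda\}.$$

Obtain $G^0$ from $G'$ by redrawing each component above $\lambda-H/\lambda$ from the normal law conditioned to lie below that level. Let $G=G''$ on $\mathcal A$, and $G=G^0$ elsewhere. Then $G$ is standard Gaussian.

Put $\gamma^0=Q(G^0)$. The pair $(G',\gamma^0)$ is independent of $G''$. With high probability $\beta$ is the maximizer of $G''$, and

$$|\mathcal A|=\exp((1+o(1))H)=N^{o(1)},\qquad \|\gamma^0-G'\|\le N^{o(1)},\qquad \max_{\nu\in\mathcal A}|\gamma^0_\nu|\le2\sqrt H.$$

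We have $n_\nu(G')=N^{-1/2}\sum_ah_{\nu a}F(\xi_a)$, where the components of $\xi=UG'$ are independent. For distinct labels these sums are uncorrelated, with mean zero and variance $\sigma_*^2$. By (A4), the events $n_\nu(G')\le-\sigma_*\sqrt H$ have probability $\exp(-(1/2+o(1))H)$, and pairwise covariances $O(N^{-1/3})$. Given $G''$, Chebyshev's inequality shows that with high probability some $\nu\in\mathcal A$ satisfies this event. It also gives $|n_\beta(G')|\le\sigma_*\sqrt H/4$ with high probability. Hence

$$n_\nu(G')-n_\beta(G')\le-\tfrac34\sigma_*\sqrt H. \tag{C1}$$

We pass from $G'$ to $\gamma$ in two steps. The vector $n(\gamma^0)-n(G')$ has norm at most $N^{o(1)}$, and is independent of $\mathcal A$. Each label belongs to $\mathcal A$ with probability $N^{-1+o(1)}$. So, with high probability, the restriction of this vector to $\mathcal A$ has norm at most $N^{-1/3}$.

Next, $\Delta=\gamma-\gamma^0$ is supported on $\mathcal A$, and has entries $O(\lambda)$. Taylor's formula gives

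$$n_\nu(\gamma)-n_\nu(\gamma^0)=\sum_{\nu'\in\mathcal A}k_{\nu+\nu'}\Delta_{\nu'}+O\Big(\frac{\|\Delta\|^2}{\sqrt N}\Big),\qquad k_\nu=\frac1N\sum_ah_{\nu a}F'\big((U\gamma^0)_a\big).$$

By Parseval's identity, $\sum_\nu k_\nu^2\le1$, and $k$ is independent of $\mathcal A$. The sum of $k_{\nu+\nu'}^2$ over distinct $\nu,\nu'\in\mathcal A$ therefore has mean at most $N^{-1+o(1)}$. Thus, with high probability, for all $\nu\in\mathcal A$,

$$n_\nu(\gamma)=n_\nu(G')+k_0(\gamma_\nu-\gamma^0_\nu)+O(N^{-1/3}). \tag{C2}$$

Since $U\gamma^0$ lies within $N^{o(1)}$ of $\xi$, (9) gives $0\le k_0\le C\sigma^2$ with high probability. Finally $\gamma_\nu\le\gamma_\beta$. Combining (C1) and (C2),

$$n_\nu(\gamma)-n_\beta(\gamma)\le-\tfrac34\sigma_*\sqrt H+C\sigma^2\sqrt H.$$

The lemma follows from (36). ∎
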